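# The Grounding Ordinals of Argumentation Frameworks Generated by Recursion Schemes Are Exactly the Ordinals Below ε₀

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grounded extension of an infinite argumentation framework is reached by a transfinite iteration. For computable frameworks, Andrews and San Mauro showed that this iteration can last $\omega_1^{\mathrm{CK}}$ steps and produce a $\Pi^1_1$-complete set. We study frameworks generated by higher-order recursion schemes, where grounded acceptance is decidable. We prove that the lengths occurring at order $n$ are exactly the ordinals below a tower of $n+1$ copies of $\omega$. The upper bound comes from an ordinal analysis of parity games on the trees of such schemes. The same analysis bounds every monotone induction definable in monadic second-order logic on these trees, and it proves the conjectures of Bloom and Ésik on the linear orders generated by schemes without the safety assumption of earlier work. At order 1, we also compute the exact length of the iteration.

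## 1 Introduction

Dung's argumentation frameworks (AFs) [13] describe a dispute as a directed graph of arguments and attacks. The most cautious way to evaluate one is to accept the unattacked arguments, then the arguments these defend, and so on. The result is the *grounded extension*. In an infinite framework the process may continue past stage $\omega$, and its length is called the *grounding ordinal*.

Andrews and San Mauro [1] determined this length for computable AFs. Every ordinal up to and including $\omega_1^{\mathrm{CK}}$ occurs, and grounded acceptance is $\Pi^1_1$-complete. The two obvious restrictions do not lead to a decision procedure. If every argument has finitely many attackers, the process stops by stage $\omega$, but grounded reasoning remains undecidable [27]. If the attacks are recognized by a synchronous finite automaton, the ranks of well-founded relations are still cofinal in $\omega_1^{\mathrm{CK}}$ [19]. Yet infinite frameworks in applications come from finite descriptions, and one wants to reason with those descriptions [2]. How long can the process be when such reasoning is possible?

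We answer this for frameworks generated by *higher-order recursion schemes*, which are finite systems of simply typed recursive rules. These frameworks are graded by the order of the types involved. Order 0 contains the finite AFs and order 1 contains those generated by pushdown automata. Order $n$ contains the $n$-th level of the pushdown hierarchy and of its collapsible extension [10, 17]. Arguments may have infinitely many attackers, and grounded acceptance is decidable at every order by Ong's theorem [21].

Let $\theta_0=\omega$ and $\theta_{n+1}=\omega^{\theta_n}$, so that $\sup_n\theta_n=\varepsilon_0$.

**Theorem 1.** *The grounding ordinals of AFs of order $n$ are exactly the ordinals below $\theta_n$. Hence the grounding ordinals of AFs generated by recursion schemes are exactly the ordinals below $\varepsilon_0$.*

The method does not depend on the particular form of Dung's defense function. It applies to every monotone operator definable in monadic second-order logic (MSO).

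**Theorem 2.** *On the tree of a scheme of order $n$, every MSO-definable monotone operator on sets of nodes has closure ordinal below $\theta_{n+1}$. Every smaller ordinal occurs for some such tree and operator.*

Bloom and Ésik [3, 4] studied the linear orders formed by the leaves of these trees. They treated schemes of order 1 and conjectured the following bounds for all orders.

**Theorem 3.** *Let $L$ be a frontier of the tree of a scheme of order $n$. If $L$ is well-ordered, its order type is below $\theta_{n+1}$. If $L$ is scattered, its Hausdorff rank is below $\theta_n$.*

The closest earlier work is that of Braud and Carayol [7], who proved Theorem 3 for schemes satisfying the syntactic restriction called *safety*. Their proof uses a description of safe schemes by graph transformations. General schemes produce strictly more trees [22], and we know of no earlier proof for them.

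At the first infinite level we obtain an algorithm as well.

**Theorem 4.** *The grounding ordinal of an AF of order 1 is computable, in Cantor normal form, from a scheme generating it. The closure ordinal of an MSO-definable monotone operator on a regular tree is likewise computable from the tree and the formula.*

In particular, one can decide at order 1 whether $\omega$ steps suffice. Related algorithms decide the existence of finite bounds [5, 11] or compute the order types of well-ordered frontiers at order 1 [15]. The dichotomy of Niwiński, Parys and Skrzypczak [20] concerns bounds that are uniform over all trees, whereas our tree is fixed.

All our upper bounds follow from one result: a player who wins a parity game of order $n$ has a winning strategy of rank below $\theta_n$ (Theorem 16). We prove it by lowering the order of the game one step at a time. The reduction uses the claims of Walukiewicz [26], in the residual form of Salvati and Walukiewicz [25]. Hague et al. [17] and Parys [23] remove one order at a time in order to decide the winner. What we add is that undoing one step costs at most one exponentiation $\beta\mapsto\omega^\beta$, as in cut elimination for arithmetic.

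Section 2 gives the definitions. Section 3 constructs frameworks with prescribed grounding ordinals, and Section 4 proves the matching upper bound. Section 5 derives Theorems 2 and 3, and Section 6 proves Theorem 4. Two technical proofs appear in the appendix.

## 2 Background

### 2.1 Argumentation background

For a monotone operator $\Phi$ on the subsets of a set, put $\Phi^0=\emptyset$ and $\Phi^{\alpha+1}=\Phi(\Phi^\alpha)$, and take unions at limits. The *closure ordinal* is the least $\alpha$ for which $\Phi^\alpha$ is the least fixed point. The *stage* of an element $x$ of this fixed point is the least $\alpha$ with $x\in\Phi^{\alpha+1}$. The closure ordinal is thus $\sup_x(\operatorname{stage}(x)+1)$.

An AF $\mathcal F$ consists of a set $A_{\mathcal F}$ of arguments and an attack relation. We write $\{a\}^-$ for the set of attackers of $a$. The *defense function* is
$$f_{\mathcal F}(X)=\{a:\text{every attacker of }a\text{ has an attacker in }X\}.$$
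Its least fixed point is the grounded extension, which is conflict-free [13]. Its closure ordinal is the grounding ordinal.

### 2.2 Recursion schemes

Simple types are built from a base type $o$ of order 0. For $k\ge1$, the order of $A_1\to\dots\to A_k\to o$ is one more than the largest order of an $A_i$.

A *scheme* has finitely many terminals, each of a type $o\to\dots\to o$, and finitely many typed nonterminals, including a start symbol of type $o$. Each nonterminal has one rule $F\,x_1\dots x_k=M$. Here $M$ is a term of type $o$ formed by application from terminals, nonterminals and the $x_i$. The scheme *has order $n$* if all its nonterminals have order at most $n$.

Outermost rewriting from the start symbol generates a possibly infinite tree labelled by terminals. We call it a *tree of order $n$*. The trees of order 0 are the regular trees. A node at which rewriting never produces a terminal is labelled $\bot$. One can effectively pass to a scheme of the same order and with the same tree in which $\bot$ is an ordinary terminal [8, 16]. We therefore assume that rewriting always produces a terminal.

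**Definition 5.** Fix a unary terminal $\mathsf{arg}$. For a tree $t$, the arguments of $\mathcal F_t$ are the nodes labelled $\mathsf{arg}$. An argument $b$ attacks $a$ if $b$ is a proper descendant of $a$ and no argument lies strictly between them.

An AF $\mathcal F$ *has order $n$* if, for some tree $t$ of order $n$, there is a surjection $\pi:A_{\mathcal F_t}\to A_{\mathcal F}$ with $\pi(\{a\}^-)=\{\pi(a)\}^-$ for all $a$. We then say that the scheme *generates* $\mathcal F$.

The tree is an unfolding of $\mathcal F$, so $\mathcal F$ may have cycles. For example, take a collapsible pushdown automaton of order $n$ and let the arguments be its reachable configurations in designated control states. Let the attackers of $a$ be the next arguments reachable from $a$. This AF has order $n$ by [17].

### 2.3 Games and ranks

A *tree game* is played on a labelled tree by Proponent (she) and Opponent (he). It has finitely many *modes*, and a position consists of a node and a mode. To each mode and label the game assigns an owner and a finite set of options. An option specifies a natural number called its *priority*, a new mode, and either a move to a given child or no change of node. Unless stated otherwise, play starts at the root in an initial mode.

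A player who has no option loses. Proponent wins an infinite play if the largest priority occurring infinitely often is even. Parity games are determined, with positional winning strategies [14]. A *history* is a finite initial part of a play, and a *$\sigma$-history* is one consistent with the strategy $\sigma$.

Fix an odd number $d$ bounding all priorities, and call a step of priority $d$ a *tick*. A play won by Proponent has finitely many ticks. The following recursion is therefore well-founded.

**Definition 6.** Let $\sigma$ be a winning strategy of Proponent. For a $\sigma$-history $h$, put
$$R_\sigma(h)=\sup\{R_\sigma(g)+1: g\text{ is a }\sigma\text{-history properly extending }h\text{ and ending in a tick}\}.$$
The *rank* of $\sigma$ is the value of $R_\sigma$ at the empty history. The *value* of a game won by Proponent is the least rank of a winning strategy.

The function $R_\sigma$ never increases along a play, and it decreases at every tick. It can be infinite because Opponent may make arbitrarily many choices between ticks.

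## 3 AFs of order $n$ with large grounding ordinals

We use the terminals $\mathsf{arg}$, a binary $\mathsf{br}$, and a constant $\mathsf{nil}$. Put $W_0\,x=\mathsf{arg}(\mathsf{arg}\,x)$. Consider a tree built from $W_0$, $\mathsf{br}$ and $\mathsf{nil}$ in which every branch has finitely many arguments. Its *height* is the supremum of $\operatorname{ht}(s)+1$ over its topmost subtrees of the form $W_0\,s$.

By induction, the lower argument of a block $W_0\,s$ has stage $\operatorname{ht}(s)$. Indeed, its attackers are the upper arguments of the topmost blocks of $s$, and each of these is attacked only by its own lower argument. The upper arguments are not grounded. Hence the grounding ordinal of $\mathcal F_t$ is $\operatorname{ht}(t)$. This is the tree construction of [1].

**Example 7.** With the rule $F\,x=\mathsf{br}\;x\;(F(W_0\,x))$, the term $F\,x$ has height $\operatorname{ht}(x)+\omega$. So $F(F\,\mathsf{nil})$ gives an AF of order 1 with grounding ordinal $\omega\cdot2$.

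For larger ordinals we iterate at higher types, a classical method (compare [7, 12]).

**Theorem 8.** *Every $\alpha<\theta_n$ is the grounding ordinal of an AF of order $n$.*

*Proof.* Finite trees suffice for $n=0$, so let $n\ge1$. Put $A_0=o$ and $A_{k+1}=A_k\to A_k$, so that $A_k$ has order $k$.

Let $V_0=\omega_1$. Let $V_{k+1}$ consist of the maps $v:V_k\to V_k$ with $v(e)\ge e$ for all $e$, ordered pointwise. Nonempty countable suprema exist in every $V_k$. For $v\in V_{k+1}$ and countable $\beta$, define the iterate $v^\beta$, taking suprema at limits. Then $v^{\beta+\gamma}=v^\gamma\circ v^\beta$.

Let $w_0\in V_1$ be the successor function. For $k\ge1$, define $w_k\in V_{k+1}$ by $w_k(v)=v^\omega$. Induction on $\beta$ gives
$$w_{k+1}^{\beta}(w_k)=w_k^{\omega^\beta}.\tag{1}$$

A closed term of type $o$ *represents* its height. A closed term $f$ of type $A_{k+1}$ represents $v$ if $f\,x$ represents $v(e)$ whenever $x$ represents $e$. For such terms $f,g$, introduce nonterminals of type $A_{k+1}$ by
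$$I\,x\,\vec y=x\,\vec y,\qquad (g\circ f)\,x\,\vec y=g\,(f\,x)\,\vec y,\qquad f^*x\,\vec y=\mathsf{br}\,(x\,\vec y)\,(f^*(f\,x)\,\vec y).$$
The first two represent the identity and composition. The tree of $f^*x\,\vec y$ is a comb whose side trees are generated by the terms $f^jx\,\vec y$. So $f^*$ represents $v^\omega$ when $f$ represents $v$. In the same way, for $k\ge1$ the nonterminal $W_k$ of type $A_{k+1}$ with rule
$$W_k\,f\,x\,\vec y=\mathsf{br}\,(x\,\vec y)\,(W_k\,f\,(f\,x)\,\vec y)$$
represents $w_k$. Also, $W_0$ represents $w_0$.

We show, for $k=n-1,\dots,0$, that $w_k^\alpha$ is represented at order $n$ whenever $\alpha<\theta_{n-k}$. By Cantor normal form and composition, it suffices to treat $\alpha=\omega^\beta$. If $k=n-1$, then $\beta$ is finite and we apply $*$ to $W_k$ exactly $\beta$ times. If $k<n-1$, then $\beta<\theta_{n-k-1}$, and we use (1) and the induction hypothesis.

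Finally, a term representing $w_0^\alpha$, applied to $\mathsf{nil}$, has height $\alpha$. ∎

## 4 Upper bounds on grounding ordinals

We first express a closure ordinal as the value of a single game. We then bound that value by induction on the order.

### 4.1 From inductions to games

Let $\Phi$ be a monotone operator on the subsets of $U$. Suppose that the nodes of a tree $t$ bearing certain labels are *marked*, and that $\pi$ maps the marked nodes onto $U$. Consider a tree game with a special mode, entered only at marked nodes, in which play stops and *queries* the current node. We call it a *round for $\Phi$* if the following holds for every marked node $v$ and every $X\subseteq U$:

> $\pi(v)\in\Phi(X)$ if and only if Proponent wins from $v$, where she wins a query of $w$ exactly when $\pi(w)\in X$.

**Lemma 9.** *From a round for $\Phi$ one can construct a tree game on $t$ that Proponent wins and whose value is the closure ordinal of $\Phi$.*

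*Proof.* In the *iterated game*, each query is followed by a tick, of an odd priority above all others, and then by a new round from the queried node.

Suppose $\pi(v)$ has stage $\alpha$. Proponent can play the first round so that all queries lie in $\Phi^\alpha$. By induction she wins from $v$ with rank at most $\alpha$. Conversely, suppose she wins from $v$ with rank $\alpha$. By induction, all queries of the first round lie in $\Phi^\alpha$, so $\pi(v)\in\Phi^{\alpha+1}$. Thus she wins from $v$ exactly when $\pi(v)$ is in the least fixed point, and the value is then $\operatorname{stage}(\pi(v))$.

The *dual* of the iterated game exchanges the owners and adds 1 to every priority. By determinacy, Proponent wins exactly one of the two games from $v$.

In the required game, Opponent walks down from the root with priority 0 and may stop at a marked node $v$. Proponent then either makes a tick and plays the iterated game from $v$, or plays the dual game from $v$. In the first alternative we raise the tick priority above all priorities of the dual copy, keeping it odd. Proponent wins this game. A winning strategy must choose the first alternative exactly when $\pi(v)$ is in the least fixed point. So the value is $\sup_x(\operatorname{stage}(x)+1)$. ∎

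### 4.2 Machines

We need a model in which the order can be lowered easily. Let $C=\{0,\dots,d\}$ be the set of priorities.

A *machine type* has the form $(\tau_1,\dots,\tau_k;Q)$, where the $\tau_i$ are machine types and $Q$ is a finite nonempty set of *entries*. Its order is 0 if $k=0$. Otherwise it is one more than the largest order of a $\tau_i$.

**Definition 10.** A *machine* has finitely many typed variables and finitely many states, one of them initial. Each state carries one of the following instructions.

- **Move:** an owner and a finite set of options $(c,s')$, where $c\in C$ and $s'$ is a state.
- **Bind:** $x:=\lambda y_1\dots y_k.(s_{q,c})_{q\in Q,\,c\in C}$, together with a next state $s'$.
- **Call:** $x(z_1,\dots,z_k).q$ with $q\in Q$.

Here $x$ has type $(\tau_1,\dots,\tau_k;Q)$, the variables $y_i$ and $z_i$ have type $\tau_i$, the $y_i$ are distinct, and the $s_{q,c}$ are states. The machine *has order $n$* if all its variables have order less than $n$.

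At time $u$ a play has a state $s_u$ and an *environment* $\rho_u$. This is a partial map sending variables to earlier times at which a bind was executed. Initially it is empty. Step $u$ leads from time $u$ to time $u+1$. Binds and calls have priority 0. We write $\operatorname{pr}(b,u)$ for the largest priority of steps $b,\dots,u-1$, or 0 if there are none. The steps are as follows.

- At a move, the owner chooses an option, and $\rho_{u+1}=\rho_u$.
- At a bind, the new state is $s'$, and $\rho_{u+1}=\rho_u[x\mapsto u]$.
- At a call, let $b=\rho_u(x)$ and consult the bind executed at time $b$. The *age* of the call is $c=\operatorname{pr}(b,u)$. The new state is $s_{q,c}$, and $\rho_{u+1}=\rho_b[y_1\mapsto\rho_u(z_1),\dots,y_k\mapsto\rho_u(z_k)]$.

An undefined $z_i$ leaves $y_i$ undefined, and a call of an undefined variable loses for Proponent. Otherwise winning and ranks are as in Section 2.3. A machine of order 0 has no variables and is a finite parity game.

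**Lemma 11.** *A tree game on a tree of order $n$ can be effectively turned into a machine of order $n$ with the same plays, except for finite runs of forced steps of priority 0. In particular, the winner and the value are preserved.*

This is the usual evaluation by a Krivine machine. Appendix A gives the construction.

### 4.3 Removing one order

Let $\mathcal M$ be a machine of order $n\ge1$, and let $Z$ be its set of variables of order 0. We replace the value of each such variable by a finite claim about how it may be called.

A *claim* for a variable in $Z$ with entry set $Q$ is a set $D\subseteq Q\times C$. Informally, $(q,c)\in D$ permits a call with entry $q$ when $c$ is the largest priority seen from now until the call. After priority $c$ has been seen, the claim becomes
$$D/c=\{(q,c'):(q,\max(c,c'))\in D\}.$$
Note that $(D/c)/c'=D/\max(c,c')$.

The machine $\mathcal M'$ keeps the variables outside $Z$. In each of their types, delete the parameters of order 0 and translate the remaining parameter types recursively. An entry of the new type consists of an old entry and one claim for each deleted parameter. This lowers every positive order by one, so $\mathcal M'$ has order $n-1$.

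The main states of $\mathcal M'$ are pairs $(s,\delta)$, where $\delta$ assigns a claim to each variable in $Z$. Initially all claims are empty. The instruction at $(s,\delta)$ depends on the instruction at $s$.

**(a)** A move keeps its owner. An option $(c,s')$ becomes $(c,(s',\delta/c))$.

**(b)** At a bind of $z\in Z$, Proponent chooses a claim $D$, with priority 0. Opponent then either *continues* to $(s',\delta[z\mapsto D])$ with priority 0, or chooses $(q,c)\in D$ and *jumps* to $(s_{q,c},\delta/c)$ with priority $c$.

**(c)** A call of $z\in Z$ with entry $q$ ends the play. Proponent wins exactly when $(q,0)\in\delta(z)$.

**(d)** A bind of $x\notin Z$ binds $x$ with its remaining parameters and proceeds to $(s',\delta)$. The entry $(q,\vec D)$ at age $c$ leads to $(s_{q,c},(\delta/c)[\vec y\mapsto\vec D])$, where $\vec y$ lists the deleted parameters.

**(e)** A call of $x\notin Z$ with entry $q$ becomes a call with the remaining arguments and entry $(q,\delta(\vec z))$, where $\vec z$ lists the deleted arguments.

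Clause (b) uses auxiliary move states, and we count it as one step. Clause (c) is a move with no options, owned by the loser.

To compare the machines, consider a history of $\mathcal M$. A call of a variable in $Z$ whose value is $b$ is a *return to $b$*. The *parent* of time $u+1$ is $b$ if step $u$ returns to $b$, and is $u$ otherwise. The *view* of $u$ consists of $u$ and its ancestors under this relation.

**Lemma 12.** *In every history of $\mathcal M$:*

1. *The view of $u+1$ is contained in the view of $u$ together with $u+1$.*
2. *If $b$ is a value of $\rho_u$, then $b$ and $b+1$ are in the view of $u$.*
3. *If step $u$ returns to $b$, no later step returns to a time in $[b,u]$.*

*Proof.* We prove (1) and (2) together by induction. The parent of $u+1$ is $u$ or a value of $\rho_u$, which gives (1). If step $u$ is not a return, the view only grows. Each value of $\rho_{u+1}$ is then $u$, a value of $\rho_u$, or a value of $\rho_b$ for some $b$ in the view of $u$. If step $u$ returns to $b$, then $\rho_{u+1}=\rho_b$ and the new view contains that of $b$. This gives (2) in both cases.

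After a return to $b$ at step $u$, no view contains any of $b+1,\dots,u$, by (1). Now (3) follows from (2). ∎

Let $h$ be a history of $\mathcal M$, and consider the view of its last time. Suppose that a claim $D_b$ has been chosen at each bind $b$ of a variable in $Z$ on this view. Suppose also that $(q,c)\in D_b$ whenever the view leaves $b$ by a return with entry $q$ and age $c$.

The view then determines a history $h'$ of $\mathcal M'$. Moves are copied. At $b$, Proponent chooses $D_b$, and Opponent continues or jumps according to the next time on the view. Identifying the times of $h'$ with those on the view, we have:

**(∗)** The function $\operatorname{pr}$ is the same in $h$ and $h'$. At time $u$, the environment of $h'$ is $\rho_u$ restricted to the variables outside $Z$. Its state is $(s_u,\delta_u)$, where $\delta_u(z)=D_b/\operatorname{pr}(b,u)$ if $\rho_u(z)=b$, and $\delta_u(z)=\emptyset$ if $\rho_u(z)$ is undefined.

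This follows by induction along the view. Moves and binds are immediate. A jump carries exactly the largest priority of the skipped segment. A jump from $b$, or a call of a variable bound at $b$, restores the claims held at $b$ and updates them by $\operatorname{pr}(b,u)$. This is correct because
$$(D_a/\operatorname{pr}(a,b))/\operatorname{pr}(b,u)=D_a/\operatorname{pr}(a,u).$$
Clause (e) passes the current claims of the deleted arguments. Lemma 12(2) ensures that every time referred to lies on the view.

In particular, suppose the next step of $h$ returns to $b$ with entry $q$ and age $c$. Then $h'$ has ended, and Proponent has won it exactly when $(q,c)\in D_b$.

**Lemma 13.** *If Proponent wins $\mathcal M$, then she wins $\mathcal M'$.*

*Proof.* Let $\sigma$ be winning in $\mathcal M$. Proponent keeps a $\sigma$-history $h$ such that $h'$ is the current history, and she makes her ordinary moves according to $\sigma$.

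At a bind $b$ of a variable in $Z$, she lets $D_b$ be the set of $(q,c)$ such that some $\sigma$-history extending $h$ ends in a return to $b$ with entry $q$ and age $c$. If Opponent continues, she extends $h$ by one step. If he jumps with $(q,c)$, she replaces $h$ by such an extension.

She wins at every ending of type (c), by the choice of the claims. Any other ending is also an ending of $h$. In an infinite play, her histories increase to a play consistent with $\sigma$. The priorities in $\mathcal M'$ are the maxima of consecutive finite blocks of that play, so the largest priority occurring infinitely often is the same. ∎

**Lemma 14.** *Every winning strategy $\sigma'$ of Proponent in $\mathcal M'$ induces a winning strategy $\sigma$ in $\mathcal M$ such that $h'$ is a $\sigma'$-history for every $\sigma$-history $h$.*

*Proof.* Let $\sigma'$, applied to the current view, choose the claims $D_b$ and Proponent's moves. Suppose the next step returns to $b$ with entry $q$ and age $c$. Then $h'$ has ended, and since $\sigma'$ wins, $(q,c)\in D_b$. The jump from $b$ is therefore legal, and the new view is again a $\sigma'$-history.

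A finite play lost by Proponent would give a lost play of $\mathcal M'$. In an infinite play, each time has at most two children, by Lemma 12(3). König's lemma gives an infinite chain of times, each the parent of the next. This chain is a play consistent with $\sigma'$, and its priorities are block maxima of the original play. So Proponent wins. ∎

### 4.4 Rank analysis

Fix $\sigma'$ and $\sigma$ as in Lemma 14. Let $h$ be a $\sigma$-history of length $|h|$. An *exit of $h$* is a minimal $\sigma$-history properly extending $h$ whose last step returns to a time less than $|h|$. Until an exit occurs, $|h|$ remains on the view, so the corresponding history of $\mathcal M'$ extends $h'$.

The idea of the next lemma is as follows. When a tick occurs, only finitely many binds have been made. A later return to any of them skips that tick, and so is itself a tick in $\mathcal M'$. The remaining play thus splits into boundedly many parts, each of smaller rank in $\mathcal M'$.

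**Lemma 15.** *If $R_{\sigma'}(h')\le\beta$ and $R_\sigma(e)\le\gamma$ for every exit $e$ of $h$, then $R_\sigma(h)\le\gamma+\omega^\beta$.*

*Proof.* We use induction on $\beta$, for all $h$ and $\gamma$ at once. Let $g$ be a $\sigma$-history properly extending $h$ and ending in a tick. We must show that $R_\sigma(g)<\gamma+\omega^\beta$. This is clear if $g$ extends an exit of $h$, so suppose it does not. Then $g'$ extends $h'$ and ends in a tick. Hence $R_{\sigma'}(g')<\beta$.

For $|h|\le b<|g|$, let $E_b$ be the set of $\sigma$-histories that extend $g$ and end in a return to $b$. Let $e\in E_b$. By Lemma 12, $b$ is on the view of $|g|$, and hence $|h|$ is on the view of $b$. The history $e'$ consists of the view of $b$ followed by a jump. This jump is a tick, because it skips the last step of $g$. Thus $R_{\sigma'}(e')<\beta$.

Although $E_b$ may be infinite, $e'$ is determined by $b$ and the entry of the return. So there is a single $\beta_0<\beta$ that bounds $R_{\sigma'}(g')$ and all these values $R_{\sigma'}(e')$.

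We claim that
$$R_\sigma(e)\le\gamma+\omega^{\beta_0}\cdot(b-|h|+1)\qquad\text{for }e\in E_b,\tag{2}$$
and prove this by induction on $b$. By Lemma 12(3), an exit $f$ of $e$ returns to some $a<b$. If $a\ge|h|$, then $f\in E_a$. Otherwise $f$ equals or extends an exit of $h$. In both cases $R_\sigma(f)\le\gamma+\omega^{\beta_0}\cdot(b-|h|)$. The main induction hypothesis, applied to $e$ and $\beta_0$, gives (2).

Likewise, every exit of $g$ lies in some $E_b$ or is an exit of $h$. One more application of the main induction hypothesis gives
$$R_\sigma(g)\le\gamma+\omega^{\beta_0}\cdot(|g|-|h|+1)<\gamma+\omega^\beta.\qquad∎$$

### 4.5 Concluding the upper bound

**Theorem 16.** *If Proponent wins a tree game on a tree of order $n$, then its value is less than $\theta_n$.*

*Proof.* By Lemma 11 it suffices to treat machines. We use induction on $n$.

At order 0, take a positional winning strategy. No play makes two ticks from the same state, since Opponent could then repeat a cycle containing a tick. So the rank is at most the number of states.

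At order $n\ge1$, Lemma 13 and the induction hypothesis give a winning strategy $\sigma'$ in $\mathcal M'$ of some rank $\beta<\theta_{n-1}$. The empty history has no exits. By Lemmas 14 and 15, the induced strategy wins $\mathcal M$ and has rank at most $\omega^\beta<\theta_n$. ∎

*Proof of Theorem 1.* Let $t$ and $\pi$ witness that $\mathcal F$ has order $n$. We describe a round for $f_{\mathcal F}$. From an argument, Opponent walks down to the next argument, using priority 0. Proponent then walks down to the next argument, using priority 1, and that argument is queried. A player who never completes the walk loses.

By Lemma 9 and Theorem 16, the grounding ordinal is less than $\theta_n$. Theorem 8 gives the converse. ∎

In particular, an AF with grounding ordinal $\theta_n$ exists at order $n+1$ and not at order $n$. This gives an ordinal proof that the hierarchy of trees generated by schemes is strict, a theorem of Kartzow and Parys [18].

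## 5 Consequences beyond the grounded semantics

An MSO formula can refer to the ancestors of a node, while our games only move downward. We supply the upward moves at the cost of one order.

Given a tree $t$, let $t^\uparrow$ be its unfolding from the root along both child and parent edges, labelled as follows. A copy of a node with label $a$ and $r$ children has label $a'$ and $r+1$ children. The first $r$ are copies of its children. If the node is the root, the last child is a leaf $\mathsf{root}$. If the node is an $i$-th child, the last child is a unary node $\mathsf{up}_i$ followed by a copy of the parent.

**Lemma 17.** *If $t$ has order $n$, then $t^\uparrow$ has order $n+1$, effectively.*

*Proof.* Suppose $n\ge1$. Replace $o$ by $o\to o$ in all types, which raises each order by one. Replace each terminal $a$ by a nonterminal $\hat a$, of order at most 2, with the rule
$$\hat a\,\vec f\,x=a'\;\big(f_1(\mathsf{up}_1(\hat a\,\vec f\,x))\big)\cdots\big(f_r(\mathsf{up}_r(\hat a\,\vec f\,x))\big)\;x.$$
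Each old rule $F\,\vec x=M$ becomes $\hat F\,\vec x\,x=\hat M\,x$. The new start symbol rewrites to $\hat S\,\mathsf{root}$, where $S$ is the old one. If $M$ rewrites to $a\,M_1\dots M_r$, then $\hat M\,K$ rewrites to $\hat a\,\hat M_1\dots\hat M_r\,K$. The displayed rule then produces the required children.

If $n=0$, we may assume that every rule has the form $F=a\,F_1\dots F_r$. We use the order 1 rules
$$\hat F\,x=a'\;\big(\hat F_1(\mathsf{up}_1(\hat F\,x))\big)\cdots\big(\hat F_r(\mathsf{up}_r(\hat F\,x))\big)\;x.\qquad∎$$

*Proof of Theorem 2.* Let $\Phi(X)=\{x:t\models\varphi(X,x)\}$ be monotone. By Rabin's theorem [24], some nondeterministic parity tree automaton accepts $t$, decorated with $X$ and $\{x\}$, exactly when $\varphi(X,x)$ holds. We describe a round for $\Phi$ on $t^\uparrow$, with $\pi$ sending each copy to its original.

At each visited node, Proponent chooses a bit indicating membership in a set, together with a transition of the automaton. She treats the starting node as $x$. Opponent may query the current node if the bit is 1. He may also move to any neighbor in $t$ other than the one just left. There Proponent's transition must agree with her previous one on the state of the lower of the two nodes. If Opponent moves upward from the root, Proponent wins exactly when the state of the root is initial. Priorities are those of the chosen states. Finitely many modes suffice to record the previous choice and direction.

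Each node of $t$ is reached by exactly one route, and the infinite routes eventually follow the infinite branches of $t$. A strategy that wins with queries in $X$ therefore amounts to a set $X'\subseteq X$ and an accepting run for $(X',x)$. By monotonicity, one exists exactly when $x\in\Phi(X)$. Lemmas 9 and 17 and Theorem 16 now give the upper bound.

A *frontier* of $t$ is the set of leaves with prescribed labels, ordered from left to right. Every ordinal below $\theta_{n+1}$ is the order type of a frontier of a safe scheme of order $n$ [7]. For a well-ordered frontier $L$, the MSO-definable operator
$$X\mapsto\{x\in L:\text{all elements of }L\text{ to the left of }x\text{ are in }X\}\tag{3}$$
has closure ordinal equal to the order type of $L$. So all smaller ordinals occur. ∎

A linear order is *scattered* if it contains no copy of $\mathbb Q$. Let $\mathcal V_0$ be the class of finite orders. For $\beta>0$, let $\mathcal V_\beta$ consist of the finite sums of $\omega$-indexed or $\omega^*$-indexed sums of orders from earlier classes. The *Hausdorff rank* of a scattered order is the least $\beta$ for which it lies in $\mathcal V_\beta$. The usual variants of this definition differ by a finite amount, which does not affect the bound.

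*Proof of Theorem 3.* The first assertion follows by applying the upper bound in Theorem 2 to (3).

For the second, consider the following tree game. Proponent wins at a leaf. At any other node she has two alternatives.

- She may assert that no element of $L$ lies below the node. Opponent then walks down and wins exactly if he finds one.
- She may name a child. Opponent then moves to any child, and this is a tick unless he takes the named one.

Ticks have priority 1 and all other steps have priority 0.

Let $W$ be the set of nodes from which Proponent does not win. Every $v\in W$ has an element of $L$ below it. It also has two incomparable descendants in $W$. Otherwise its descendants in $W$ would lie on one branch, and Proponent could name children along that branch, switching to a winning strategy if Opponent left it.

Suppose the root is in $W$. We obtain nodes $v_s\in W$ for all binary strings $s$, with $v_{s0}$ to the left of $v_{s1}$ and both below $v_s$. Choose an element of $L$ below $v_{s01}$ for each $s\in\{00,11\}^*$. These elements have order type $\mathbb Q$.

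Thus, if $L$ is scattered, Proponent wins. By Theorem 16 she has a winning strategy $\sigma$ of rank below $\theta_n$. Suppose a $\sigma$-history $h$ arrives at $v$ before she has used the first alternative. We show by induction on $R_\sigma(h)$ that the part of $L$ below $v$ lies in $\mathcal V_{R_\sigma(h)}$.

Follow the named children from $v$. The part of $L$ below $v$ consists of the left side trees in order type at most $\omega$, then at most one leaf, and then the right side trees in order type finite or $\omega^*$. Each side tree is entered by a tick, so the induction hypothesis applies to it. ∎

## 6 Computing grounding ordinals at order 1

**Theorem 18.** *The value of a tree game won by Proponent on a tree of order 1 is computable.*

Theorem 4 follows from this and Lemma 9, using the rounds constructed for Theorems 1 and 2.

To prove Theorem 18, we ask Proponent to announce at each tick which coefficient of the rank decreases. Consider a game with odd priorities $p_0<\dots<p_k$ that exceed all its other priorities. A step of priority $p_i$ is an *$i$-tick*. For a strategy $\sigma$ and a $\sigma$-history $h$, let $r_i(h)$ be the supremum of the numbers of $i$-ticks in continuations of $h$ under $\sigma$ that contain no priority above $p_i$. Call $\sigma$ *bounded* if it is winning and every $r_i(h)$ is finite.

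**Lemma 19.** *For a machine of order 1 with such priorities, it is decidable whether Proponent has a bounded strategy.*

Appendix B proves this by refining the reduction of Section 4.3.

*Proof of Theorem 18.* The value is below $\omega^\omega$. So it suffices to decide whether it is less than a given nonzero $\alpha<\omega^\omega$, since we can then search for the $\alpha$ such that the value is less than $\alpha+1$ but not less than $\alpha$. Write
$$\alpha=\omega^ka_k+\dots+\omega^{j+1}a_{j+1}+\omega^j(a_j+1).$$

Modify the tree game so that at each tick Proponent chooses $i\le k$ and makes an $i$-tick instead. For each $i\ge j$, she may make at most $a_i$ $i$-ticks before the first tick of a higher level. Finitely many modes can enforce this. We claim that the original value is less than $\alpha$ exactly when she has a bounded strategy in the new game.

Suppose $\sigma$ has rank less than $\alpha$. Choose an ordinal $\alpha_0<\alpha$ that is at least this rank and has coefficient $a_i$ at $\omega^i$ for $j\le i\le k$. Proponent keeps a counter, initially $\alpha_0$. At each tick she lowers it to the new value of $R_\sigma$ and announces the largest exponent whose coefficient changes. That coefficient decreases. The resulting strategy obeys the restriction and is bounded.

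Conversely, for a bounded strategy, the ordinal $\omega^kr_k(h)+\dots+r_0(h)$ never increases and decreases at every tick. It is initially less than $\alpha$, because $r_i\le a_i$ at the empty history for $i\ge j$. So the underlying strategy has rank less than $\alpha$.

Lemmas 11 and 19 complete the proof. ∎

We do not know whether Theorem 4 extends to higher orders. Can the grounding ordinal be computed from an arbitrary recursion scheme?

## References

1. U. Andrews, L. San Mauro. On the complexity of the grounded semantics for infinite argumentation frameworks. TARK 2025. arXiv:2511.22376.
2. P. Baroni, F. Cerutti, P. Dunne, M. Giacomin. Automata for infinite argumentation structures. *Artificial Intelligence* 203, 2013.
3. S. Bloom, Z. Ésik. Algebraic ordinals. *Fundamenta Informaticae* 99, 2010.
4. S. Bloom, Z. Ésik. Algebraic linear orderings. *Int. J. Found. Comput. Sci.* 22, 2011.
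5. A. Blumensath, M. Otto, M. Weyer. Decidability results for the boundedness problem. *Log. Methods Comput. Sci.* 10, 2014.
6. M. Bojańczyk. Star height via games. LICS 2015.
7. L. Braud, A. Carayol. Linear orders in the pushdown hierarchy. ICALP 2010.
8. C. Broadbent, A. Carayol, C.-H. L. Ong, O. Serre. Higher-order recursion schemes and collapsible pushdown automata: logical properties. *ACM Trans. Comput. Log.* 22, 2021.
9. J. R. Büchi, L. Landweber. Solving sequential conditions by finite-state strategies. *Trans. Amer. Math. Soc.* 138, 1969.
10. A. Carayol, S. Wöhrle. The Caucal hierarchy of infinite graphs in terms of logic and higher-order pushdown automata. FSTTCS 2003.
11. K. Chatterjee, N. Fijalkow. Infinite-state games with finitary conditions. CSL 2013.
12. N. Danner. Ordinals and ordinal functions representable in the simply typed lambda calculus. *Ann. Pure Appl. Logic* 97, 1999.
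13. P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.
14. E. A. Emerson, C. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.
15. K. Gelle, S. Iván. The ordinal generated by an ordinal grammar is computable. *Theoret. Comput. Sci.* 793, 2019.
16. A. Haddad. IO vs OI in higher-order recursion schemes. FICS 2012.
17. M. Hague, A. Murawski, C.-H. L. Ong, O. Serre. Collapsible pushdown automata and recursion schemes. LICS 2008.
18. A. Kartzow, P. Parys. Strictness of the collapsible pushdown hierarchy. MFCS 2012.
19. B. Khoussainov, M. Minnes. Model-theoretic complexity of automatic structures. *Ann. Pure Appl. Logic* 161, 2009.
20. D. Niwiński, P. Parys, M. Skrzypczak. A dichotomy theorem for ordinal ranks in MSO. STACS 2025.
21. C.-H. L. Ong. On model-checking trees generated by higher-order recursion schemes. LICS 2006.
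22. P. Parys. On the significance of the collapse operation. LICS 2012.
23. P. Parys. Higher-order model checking step by step. ICALP 2021.
24. M. Rabin. Decidability of second-order theories and automata on infinite trees. *Trans. Amer. Math. Soc.* 141, 1969.
25. S. Salvati, I. Walukiewicz. Krivine machines and higher-order schemes. *Inform. and Comput.* 239, 2014.
26. I. Walukiewicz. Pushdown processes: games and model-checking. *Inform. and Comput.* 164, 2001.
27. J. Xu, J. Luo. Complexity of grounded semantics and preferred semantics in finitary argumentation frameworks. arXiv:2610.12008.

## A Additional details for Section 4

*Proof of Lemma 11.* Let $P$ be the set of modes. Translate the simple type $A_1\to\dots\to A_k\to o$ recursively into the machine type $(\hat A_1,\dots,\hat A_k;P)$. This preserves orders.

Put the right sides of the rules in $\eta$-long form. Each subterm $M$ of type $o$ then has the form $H\,T_1\dots T_k$, where $T_i=\lambda\vec y_i.M_i$ and $M_i$ has type $o$. The machine has a state $(M,p)$ for each such subterm and each mode $p$, together with finitely many intermediate states. It starts at the right side of the start rule, in the initial mode. There are three cases.

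- **$H$ is a terminal.** The state makes the move prescribed by the tree game. An option with new mode $p'$ leads to $(M,p')$ if it stays, and to $(M_i,p')$ if it goes to child $i$.
- **$H$ is a variable.** Use auxiliary variables $w_1,\dots,w_k$ not occurring in the rules. Bind each $w_i$ with parameters $\vec y_i$, so that entry $q$ leads to $(M_i,q)$ at every age. Then call $H(w_1,\dots,w_k).p$.
- **$H$ is a nonterminal with rule $H\,x_1\dots x_k=N$.** Bind the $w_i$ as before. Then bind each $x_i$ so that it passes its parameters and entry on to $w_i$. Finally proceed to $(N,p)$ with priority 0.

Every variable has an argument type of a nonterminal, or a type occurring within one. So its order is less than $n$.

A value in an environment denotes the closed term obtained from the bound expression by recursively substituting the environment at the time of binding. At $(M,p)$, the resulting closed instance of $M$ generates the current subtree. The last two cases carry out head reduction of this term, exactly as in the Krivine machine [25]. Rewriting always produces a terminal, so the next move of the tree game is reached after finitely many forced steps of priority 0. ∎

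## B Additional details for Section 6

*Proof of Lemma 19.* We replace boundedness by an $\omega$-regular condition and recover the bounds from a finite-memory strategy, a method also used in [6].

At order 1 all variables lie in $Z$, so $\mathcal M'$ is finite. We modify it to a game $\mathcal H$. In clause (b), together with $D$, Proponent now chooses for each $(q,c)\in D$ an assignment of claims $\delta^{q,c}$ with $\delta^{q,c}(y)\subseteq\delta(y)/c$ for all $y$. The jump with $(q,c)$ leads to $(s_{q,c},\delta^{q,c})$. We write $D_b$ and $\delta_b^{q,c}$ for her choices at step $b$.

In a play of $\mathcal H$, an *$i$-node* is a pair $(b,q)$ with $(q,p_i)\in D_b$. It is *linked* to an earlier $i$-node $(a,q')$ if, for some variable $y$:

- $a$ is the last step before $b$ at which $y$ was bound and Opponent continued; and
- $(q',c)\in\delta_b^{q,p_i}(y)$ for some $c\le p_i$.

The link is *heavy* if one can take $c=p_i$. A *chain* is a sequence of $i$-nodes, for a single $i$, each linked to its predecessor. Proponent wins an infinite play of $\mathcal H$ if the parity condition holds and no chain has infinitely many heavy links.

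An automaton guessing a chain need only remember $i$, $y$ and $q'$. So the winning condition is $\omega$-regular. By the Büchi–Landweber theorem [9], the winner is computable and has a finite-memory winning strategy. It remains to show that Proponent wins $\mathcal H$ exactly when she has a bounded strategy in $\mathcal M$.

**Suppose $\sigma$ is bounded.** For a $\sigma$-history $g$, let $\Delta_g(y)$ be the set of $(q,c)$ such that some continuation of $g$ under $\sigma$ returns to the current value of $y$ with entry $q$, where $c$ is the largest priority since $g$.

Proponent plays as in Lemma 13. At a bind $b$, she selects in advance a history $g_b^{q,c}$ witnessing each $(q,c)\in D_b$, and she takes $\delta_b^{q,c}=\Delta_{g_b^{q,c}}$. If $h$ is the history she keeps, then $\Delta_h(y)\subseteq\delta(y)$ holds throughout. Her choices are legal, since $\Delta_{g_b^{q,c}}(y)\subseteq\Delta_h(y)/c$. When $c=p_i$, she selects a witness minimizing $r_i$. We call this minimum the *weight* of the $i$-node $(b,q)$.

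As in Lemma 13, she wins all finite plays and satisfies the parity condition. An infinite play therefore has finitely many ticks. Let $h_0$ be a history she keeps after all of them, and consider only later nodes. Every such $i$-node has weight at most $r_i(h_0)$.

Suppose $(b,q)$ is linked to $(a,q')$. Then $g_b^{q,p_i}$ has an extension $e$ ending in a return to $a$ with entry $q'$, with no priority above $p_i$ on the way. The age of this return is exactly $p_i$, so $e$ was a possible witness at $a$. Hence
$$\operatorname{weight}(a,q')\le r_i(e)\le\operatorname{weight}(b,q).$$
For a heavy link, $e$ can be chosen to make the second inequality strict. Since the weights are bounded, no chain has infinitely many heavy links.

**Suppose Proponent wins $\mathcal H$.** Take a finite-memory winning strategy $\sigma'$. There is a number $B$ such that no $\sigma'$-history has more than $B$ ticks, or a chain with more than $B$ heavy links. Otherwise the finite product of the game, the memory and the chain automaton would have a reachable cycle containing a tick or a heavy link, and Opponent could repeat it forever.

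Define $\sigma$ as in Lemma 14. The equality for claims in (∗) becomes the inclusion $\delta_u(z)\subseteq D_b/\operatorname{pr}(b,u)$, which is all that proof needs. So $\sigma$ is winning. We also have the following fact.

**(†)** Suppose a $\sigma$-history $g$ ends in a return to $b$ with entry $q$ and age $c$. Suppose an exit of $g$ returns to $a$ with entry $q'$, and let $c'$ be the largest priority since $g$. Then $a=\rho_b(y)$ and $(q',c')\in\delta_b^{q,c}(y)$ for some $y$.

Indeed, let $y$ be the variable called at the exit. At order 1 there are no parameters, so along a view the value of $y$ changes only when $y$ is bound and Opponent continues. This has not happened since $g$, because $a<|g|$. Hence $a=\rho_b(y)$, and the claim for $y$ at the exit is contained in $\delta_b^{q,c}(y)/c'$. It contains $(q',0)$ because $\sigma'$ wins. This proves (†).

Fix $i$. A *stretch of $h$* is a finite continuation of $h$ under $\sigma$ that has no priority above $p_i$ and stops no later than an exit of $h$. Put
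$$N_0=0,\qquad N_m=1+(B+2)N_{m-1}.$$
We show by induction on $m$ that, if at most $m$ ticks can follow $h'$ under $\sigma'$, then every stretch of $h$ contains at most $N_m$ $i$-ticks.

Suppose the stretch contains an $i$-tick, and let $g_0$ be the history ending with the first one. Then $g_0'$ extends $h'$ by a tick, so $m\ge1$. Within the stretch, let $g_{j+1}$ be the exit of $g_j$, for as long as this exit exists and returns to a time at least $|h|$. We obtain histories $g_1,\dots,g_l$ returning to times $b_1>\dots>b_l\ge|h|$, with entries $q_1,\dots,q_l$.

Each of these returns has age $p_i$. Every $g_j'$ therefore extends $h'$ by at least one tick. Each of the $l+1$ pieces after $g_0$ is a stretch of the corresponding $g_j$, and so contains at most $N_{m-1}$ $i$-ticks.

If $l\ge1$, then by (†) the nodes $(b_l,q_l),\dots,(b_1,q_1)$ form a chain in $g_1'$. For $1\le j<l$, an $i$-tick between $g_j$ and $g_{j+1}$ makes the corresponding link heavy. Thus at most $B+2$ pieces contain an $i$-tick, which proves the bound $N_m$.

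Finally, any continuation of $h$ with no priority above $p_i$ splits at successive exits into at most $|h|+1$ stretches, by Lemma 12(3). Therefore $r_i(h)\le(|h|+1)N_B$, and $\sigma$ is bounded. ∎
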